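# Learning with Corrected Labels under Margin-Diminishing Noise: A Tight Statistical Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial margin diminishing (PMD) noise is arbitrary in a band of margin $t_0$ around the decision boundary and bounded outside it. Zhang et al. (2021) showed that label correction approaches the Bayes classifier under this noise, assuming exact training of a level set consistent model. We determine the accuracy available to efficient statistical query algorithms when the features are standard Gaussian in $\mathbb R^d$ and the posterior is logistic or probit. Fix $t_0\le 1/6$, an integer $k\ge1$ and $\kappa\in(k-\frac12,k+\frac12)$, and let $d$ be large. With polynomially many queries of tolerance $d^{-\kappa}$, the optimal disagreement with the Bayes classifier is
$$\Theta\big(t_0^{2k/(2k+1)}/\sqrt k\big),$$
with absolute constants. The lower bound holds for all PMD coefficients, and the upper bound holds when the leading coefficient is at most $2t_0$. In the hard instances, every label changed outside the band is changed to the Bayes label. These corrections cause the hardness: without them, for small $t_0$ and a known link, any fixed error $\varepsilon$ is reached with $O(d\log(1/\varepsilon))$ queries.

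## 1 Introduction

Annotation errors are most common on ambiguous examples. The PMD family of Zhang et al. (2021) models this through the clean posterior $\eta$. Labels may be corrupted arbitrarily in the band $|\eta(x)-\frac12|<t_0$. Outside the band, flips away from the Bayes label must be rare, while flips toward it are unrestricted.

For this family, Zhang et al. proposed progressive label correction (PLC), which alternates training with overwriting the labels on which the model is confident. Their final error bound does not depend on $t_0$. It rests on *level set consistency*, an assumption that the error of the trained model is controlled by the purity of its training labels. This leaves open whether an efficient training procedure can deliver such a guarantee, and whether purer labels are in fact easier to learn from.

In this paper, we answer both questions for Gaussian features and a linear decision boundary. We work in the statistical query (SQ) model, which includes training any network by approximate population gradients, with or without relabeling.

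First, if the noise is confined to a narrow band and the link function is known, a simple iteration reaches any accuracy. Now suppose that someone has also replaced some labels outside the band by their Bayes labels, at a feature-dependent rate unknown to the learner. The label purity does not decrease at any point, and the noise is still PMD. Yet every efficient SQ algorithm now has a positive error floor.

We determine this floor up to absolute constants. As the query tolerance passes $d^{-1/2},d^{-3/2},d^{-5/2},\dots$, the optimal error falls through the values
$$\varepsilon_k:=\frac{t_0^{2k/(2k+1)}}{\sqrt k},\qquad k=1,2,3,\dots$$
For fixed $k$ and small $t_0$, this is polynomially larger than the mass of the band, which is $\Theta(t_0)$. Thus the learner must misclassify many more points than were exposed to harmful noise. Reaching error $t_0$ takes tolerance $d^{-\kappa}$ with $\kappa\sim\log(1/t_0)/\log\log(1/t_0)$. The obstacle is computational, since $O(d)$ samples suffice for any fixed accuracy when time is unlimited.

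**Related works.** Menon et al. (2018) and Cheng et al. (2020) studied boundary-consistent and bounded instance-dependent noise. Im & Grigas (2023) and Zhu et al. (2024) proved information-theoretic lower bounds for instance-dependent noise.

The closest model to ours is the misspecified generalized linear model of Chen et al. (2020). Their adversary may move the conditional mean of the label freely toward the Bayes label, and within a budget in the other direction. Their efficient algorithm matches the Bayes risk of the *uncorrected* model up to that budget, which does not imply closeness to the Bayes classifier. Diakonikolas et al. (2020) gave a polynomial-time algorithm for strong Massart noise, which corresponds to an empty band. The agnostic algorithm of Awasthi et al. (2017) has error proportional to that of the best halfspace, which can be a constant here however small $t_0$ is.

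SQ lower bounds for Gaussian halfspaces are known for agnostic noise (Diakonikolas et al., 2021) and general Massart noise (Diakonikolas et al., 2022). Neither model requires the noise to diminish with the margin. Li (2026) obtained a degree-dependent noise exponent for a particular outlier-removal method under malicious noise. That helpful changes can hurt is known in other semi-random problems (Moitra et al., 2016; Brennan & Bresler, 2019; Larsen et al., 2026). To our knowledge, no earlier work gives a computational lower bound for PMD noise or the tradeoff above.

Several of our tools come from earlier work. Hidden-direction lower bounds go back to Diakonikolas et al. (2017). Moment matching by duality, sign-matching polynomials on a thin slab, and search among singular vectors of moment tensors appear in Diakonikolas et al. (2021; 2022), and were developed further by Diakonikolas et al. (2025). In general, matching $j$ Gaussian moments only forces tolerance about $d^{-j/4}$ (Diakonikolas et al., 2023). To get the exact exponent, we condition on the norm and use spherical harmonics, following Joshi et al. (2025). Our main new ingredient is Lemma 1, which quantifies, uniformly in the degree, how large a tilt of the boundary can be hidden.

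## 2 Method

We first describe the noise families, and then the algorithm that attains our lower bound.

**Notations and preliminaries.** Labels take values in $\{\pm1\}$. Features are $x\sim N(0,I_d)$, and the clean posterior is
$$\eta(x)=\mathbb P[y=1\mid x]=\tfrac12\big(1+m(w\cdot x)\big).$$
Here $w$ is an unknown unit vector and $m$ is an odd link function (see Assumption 1). The Bayes classifier is $\eta^*(x)=\operatorname{sign}(w\cdot x)$. The learner sees a noisy label $\tilde y$, and we write $q(x)=\mathbb E[\tilde y\mid x]$. As in Zhang et al. (2021), the error of a classifier $h$ is $\operatorname{err}(h)=\mathbb P[h(x)\ne\eta^*(x)]$.

A *statistical query* of tolerance $\zeta$ is a function $\psi(x,\tilde y)\in[-1,1]$. An oracle answers it with any number within $\zeta$ of $\mathbb E\psi$ (Kearns, 1998). An SQ algorithm may be adaptive and randomized, and may output any classifier.

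### 2.1 PMD Noise and Label Corrections

Let $\tau_+(x)$ and $\tau_-(x)$ be the probabilities of flipping $y=+1$ and $y=-1$, respectively. The *band* is the set $\{x:|\eta(x)-\frac12|<t_0\}$.

**Definition 1 (PMD noise; Zhang et al., 2021).** The noise is PMD with margin $t_0$ and coefficients $c_1,c_2>0$ if $\tau_+\le c_1(1-\eta)^{1+c_2}$ wherever $\eta\ge\frac12+t_0$, and $\tau_-\le c_1\eta^{1+c_2}$ wherever $\eta\le\frac12-t_0$.

**Definition 2 (Three families of instances).**

- $\mathcal B(t_0)$, *band noise*: no label outside the band is changed.
- $\mathcal C(t_0)$, *corrected band noise*: start from band noise, and overwrite the label of each $x$ outside the band by $\eta^*(x)$ with an unknown probability $\omega(x)$. The learner sees only the resulting label.
- $\mathcal P(t_0)$: PMD noise with margin $t_0$, $c_1\le2t_0$ and any $c_2$.

Instances in $\mathcal C(t_0)$ are PMD for *every* $c_1,c_2>0$, so $\mathcal B(t_0)\subset\mathcal C(t_0)\subset\mathcal P(t_0)$. A larger $c_1$ can be covered by enlarging the margin to $c_1/2$.

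A measurable $q$ with values in $[-1,1]$ comes from $\mathcal C(t_0)$ exactly when
$$\eta^*(x)\,q(x)\ge|m(w\cdot x)|\quad\text{outside the band}.\tag{1}$$
To realize such a $q$, take $\tau_\pm=(1\mp q)/2$ in the band and $\omega=(\eta^*q-|m|)/(1-|m|)$ outside it.

### 2.2 The Moment Search Algorithm

Suppose our current guess is a unit vector $v$, and write $w=(w\cdot v)v+\sigma u$ with $u\perp v$ a unit vector. Near the hyperplane $v\cdot x=0$, the Bayes label is essentially the sign of $z=u\cdot x$, and the band occupies $|z|\lesssim t_0/\sigma$. The test function $z^{2k-1}$ collects a signal of order $\sigma\,\mathbb Ez^{2k}$, while the band contributes $O(t_0/\sigma)^{2k}$. The signal wins when $\sigma\gtrsim\varepsilon_k$.

Since $u$ is unknown, we look for it in the moment tensors. Let $h_j$ be the orthonormal Hermite polynomials. Let $H_j(x)$ be the symmetric tensor on $v^\perp$ with $\langle H_j(x),u^{\otimes j}\rangle=h_j(u\cdot x)$ for all unit $u\perp v$. With $K=2k-1$ and $b=6t_0$, define
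$$T_j(v)=\mathbb E\big[\tilde y\,H_j(x)\ \big|\ |v\cdot x|\le b\big],\qquad 1\le j\le K.$$
Flatten each $T_j(v)$ to a $(d-1)\times(d-1)^{j-1}$ matrix, and place these side by side to form $M(v)$.

> **Algorithm 1: Moment Search**
>
> 1. Set $\varepsilon=100\varepsilon_k$, $\gamma=\varepsilon/(48\cdot3^K)$, $\beta=\varepsilon\gamma/4$ and $N=\lceil3/\beta^2\rceil+1$. If $\varepsilon>1/2$, return any halfspace.
> 2. Initialize $\mathcal L=\{e_1,-e_1\}$.
> 3. For $N$ rounds, and for each $v$ in $\mathcal L$ at the start of the round:
>    - compute $\widehat M$ with $\|\widehat M-M(v)\|_F\le\gamma/2$;
>    - for each left singular vector $a$ in an SVD of $\widehat M$ with singular value at least $\gamma/4$, add both vectors $(v\pm\beta a)/\sqrt{1+\beta^2}$ to $\mathcal L$.
> 4. Select $v\in\mathcal L$ by Lemma 5 with $\delta=2\varepsilon$, and return $\operatorname{sign}(v\cdot x)$.

## 3 Analysis

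Throughout, $t_0$, $k$ and $\kappa>0$ are fixed and $d$ grows.

### 3.1 Assumptions

**Assumption 1.** The link $m$ is odd and 1-Lipschitz, and for all $t\ge0$,
$$\tfrac13\min(t,1)\le m(t)\le1-e^{-1-t^2}.$$

The logistic link $\tanh(t/2)$ and the probit link $2\Phi(t)-1$ both qualify. With the probit link, $\eta(x)$ is uniform on $[0,1]$. The density-imbalance ratio of Zhang et al. is then 1, its most favorable value.

On $\mathcal P(t_0)$, a point with $\eta\ge\frac12+t_0$ has $q\ge m-2c_1\eta(1-\eta)\ge m-t_0\ge m/2$. The other side is symmetric. For $t_0\le1/6$, points with $|w\cdot x|\ge b=6t_0$ lie outside the band. Hence
$$|w\cdot x|\ge b\quad\Longrightarrow\quad\eta^*(x)\,q(x)\ge\tfrac16\min(|w\cdot x|,1).\tag{2}$$
Algorithm 1 relies only on (2) and does not need to know the link.

### 3.2 Main Result and Proof Sketch

We state the results and the supporting lemmas here. All proofs are in the appendix.

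**Theorem 1 (Optimal error).** *There are absolute constants $c,C>0$ such that the following holds under Assumption 1, for every $t_0\in(0,1/6]$ and integer $k\ge1$.*

*(a) If $\kappa<k+\frac12$, there is $\nu>0$ with the following property for all large $d$. For every SQ algorithm making at most $\exp(d^\nu)$ queries of tolerance $d^{-\kappa}$, there are an instance in $\mathcal C(t_0)$ and a valid oracle on which its error is at least $c\,\varepsilon_k$ with probability at least $9/10$.*

*(b) If $\kappa>k-\frac12$ and $d$ is large, Algorithm 1 can be run with $O_{k,t_0}(d^{2k-1})$ queries of tolerance $d^{-\kappa}$, in time polynomial in $d$. Its error is at most $C\varepsilon_k$ on every instance in $\mathcal P(t_0)$.*

The next theorem shows that the floor disappears if we remove either the corrections or the limit on computation.

**Theorem 2 (Source of the hardness).** *Under Assumption 1, fix $\varepsilon\in(0,1/2)$.*

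*(a) Let $t_0\le10^{-5}$ and $\kappa>\frac12$, and let the link be known. For large $d$, error $\varepsilon$ is achievable on $\mathcal B(t_0)$ in polynomial time with $O(d\log(1/\varepsilon))$ queries of tolerance $d^{-\kappa}$.*

*(b) Let $t_0\le1/6$. With unlimited time, error $\varepsilon$ is achievable on $\mathcal P(t_0)$ with probability $9/10$ from $O_{t_0,\varepsilon}(d)$ samples.*

For the lower bound, we tilt a known halfspace in a hidden direction. Put $D=d-1$ and write $x=(r\xi,s)$, where $r\ge0$, $\xi\in S^{D-1}$ and $s\in\mathbb R$ are independent. Let $c_0=e^{-36}$ and $\sigma=c_0\varepsilon_k$. For $u\in S^{D-1}$, define
$$w_u=\big(\sigma u,\sqrt{1-\sigma^2}\big),\qquad z=\sqrt D\,u\cdot\xi .$$
The law $\mu_D$ of $z$ does not depend on $u$. On a slice with $(s,r)$ fixed,
$$w_u\cdot x=\alpha(z+t),\qquad\alpha=\sigma r/\sqrt D,\qquad t=s\sqrt{1-\sigma^2}/\alpha.\tag{3}$$

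The first lemma says that, on any such slice, the adversary can defeat each centered test polynomial of degree at most $2k$.

**Lemma 1 (No low-degree witness).** *Let $D$ be large in terms of $k$. Let $\rho>0$, $t\in\mathbb R$ and $0<\alpha\le\min\{1/8,(c_0\rho)^{2k}\}$. For $z\sim\mu_D$, put $Y=z+t$ and*
$$I(Y)=\begin{cases}[m(\alpha Y),1],&Y\ge\rho\sqrt k,\\ [-1,1],&|Y|<\rho\sqrt k,\\ [-1,m(\alpha Y)],&Y\le-\rho\sqrt k.\end{cases}$$
*Then every polynomial $p$ of degree at most $2k$ with $\mathbb Ep(z)=0$ satisfies $\mathbb E\big[\min_{q\in I(Y)}q\,p(z)\big]\le0$.*

The proof explains why only odd degrees help. If the even leading term of $p$ dominates, then $p$ has the wrong sign on one side of the band, and corrections on that side defeat it. Otherwise $p$ is large enough on the band for the band noise to defeat it. By duality, one labeling defeats all polynomials at once.

**Lemma 2 (Hidden tilt).** *For large $d$, there is a measurable $Q(s,r,z)\in[-1,1]$ such that:*

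1. *for every $u$, the function $q_u(x)=Q(s,r,\sqrt D\,u\cdot\xi)$ defines an instance of $\mathcal C(t_0)$ with direction $w_u$;*
2. *for almost every $(s,r)$ with $r\le2\sqrt D$, the function $Q(s,r,\cdot)$ is orthogonal in $L^2(\mu_D)$ to all centered polynomials of degree at most $2k$.*

Let $\mathbb E_u$ denote expectation under this instance. Let $\mathbb E_0$ denote expectation when the label has conditional mean $\bar Q(s,r)=\mathbb E_zQ(s,r,z)$, which does not involve $u$.

**Lemma 3 (One query).** *If $\kappa<k+\frac12$, there is $\nu>0$ such that, for large $d$, every query $\psi$ and uniformly random $u$ satisfy*
$$\mathbb P_u\big[\,|\mathbb E_u\psi-\mathbb E_0\psi|>d^{-\kappa}\big]\le2\exp(-d^{2\nu}).$$

For the upper bound, we show that each round improves some candidate, and that a good candidate can be recognized. The next two lemmas concern $\mathcal P(t_0)$ with $t_0\le1/6$.

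**Lemma 4 (One round progress).** *Use the parameters of Algorithm 1, with $\varepsilon\le1/2$. If $w\cdot v\ge0$ and $\|w-(w\cdot v)v\|\ge\varepsilon$, then some vector $v'$ generated from $v$ has $w\cdot v'\ge w\cdot v+\beta^2/3$.*

**Lemma 5 (Selection).** *Suppose a finite set $\mathcal L$ of unit vectors contains one within distance $\delta\le1$ of $w$. Then at most $|\mathcal L|^2$ nonadaptive queries, with tolerance depending only on $t_0$ and $\delta$, find a member within distance $9\delta$ of $w$.*

## 4 Consequences

**The cost of a target accuracy.** Let $\kappa^*(t_0,\varepsilon)$ be the infimum of those $\kappa$ for which polynomially many queries of tolerance $d^{-\kappa}$ achieve error $\varepsilon$ on $\mathcal P(t_0)$, with probability $2/3$, for all large $d$. By Theorem 1, $\varepsilon<c\varepsilon_k$ implies $\kappa^*\ge k+\frac12$, and $\varepsilon\ge C\varepsilon_k$ implies $\kappa^*\le k-\frac12$. This gives Table 1, which also holds for $\mathcal C(t_0)$.

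Table 1: The optimal tolerance exponent.

| Target error | Regime | $\kappa^*$ |
|---|---|---|
| $t_0^{\,a}$, with fixed $k\ge2$ and $\frac{2k-2}{2k-1}<a<\frac{2k}{2k+1}$ | $t_0$ small | exactly $k-\frac12$ |
| $t_0$ | $t_0\to0$ | $(1+o(1))\dfrac{\log(1/t_0)}{\log\log(1/t_0)}$ |
| $\varepsilon$ | $t_0$ fixed, $\varepsilon\to0$ | $\Theta(t_0^2/\varepsilon^2)$ |

The first row compares $t_0^a$ with $\varepsilon_{k-1}$ and $\varepsilon_k$. For the second, put $L=\log(1/t_0)$, so that $\log(\varepsilon_k/t_0)=\frac{L}{2k+1}-\frac12\log k$. When $k\sim aL/\log L$, this tends to $+\infty$ for $a<1$ and to $-\infty$ for $a>1$. The third row uses $\varepsilon_k\sim t_0/\sqrt k$ as $k\to\infty$.

**Progressive label correction.** During PLC, the current label of a point is a function of $(x,\tilde y)$ determined by the earlier models. Each coordinate of a bounded population gradient is therefore a statistical query. So Theorem 1(a) applies to every implementation that accesses the data only through such approximate averages, whatever its architecture or threshold schedule.

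This does not contradict the theorem of Zhang et al., which assumes exact risk minimization over a level set consistent class. It limits how far that theorem can be made algorithmic. For the probit link, their error bound is $6\epsilon_{\mathcal H}$, where $\epsilon_{\mathcal H}$ is the additive consistency parameter. An implementation within the budget of Theorem 1(a) can meet this bound for all PMD noise only if $\epsilon_{\mathcal H}=\Omega(\varepsilon_k)$.

For fixed $k$ and small $t_0$, such an implementation cannot even guarantee correct predictions outside the band, since that would give error $O(t_0)$. The Bayes classifier of the noisy labels already has this property on $\mathcal P(t_0)$.

## 5 Conclusion

For Gaussian features and a logistic or probit posterior, we determined the best error of efficient SQ algorithms under PMD noise with $t_0\le1/6$ and $c_1\le2t_0$. The answer is tight up to absolute constants at every tolerance exponent above $1/2$ that is not a half-integer. The hardness comes from label corrections that are all right but unevenly applied, so label purity alone does not govern efficient learnability.

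The lower bound concerns SQ algorithms only, and we have not optimized its constant. The factor $O_{k,t_0}(1)$ in the upper bound is exponential in $\operatorname{poly}(2^k/t_0)$. We do not know whether it can be made polynomial in $1/t_0$ for every fixed $k$.

## A Appendix

We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and use four standard facts.

**(F1) Hypercontractivity** (O'Donnell, 2014). A polynomial $P$ of degree $j$ in Gaussian variables has $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$. The same bound holds for a spherical harmonic of degree $j$: apply it to the homogeneous extension and use $\|r^j\|_p\ge\|r^j\|_2$. Under any law, Hölder's inequality gives $\|P\|_2\le(\|P\|_4/\|P\|_2)^2\|P\|_1$.

**(F2) Addition formula** (Dai & Xu, 2013). Let $G_\ell$ be the orthonormal polynomials of $\mu_D$. Let $(Z_{\ell i})_{i\le N_\ell}$ be an orthonormal basis of the degree-$\ell$ harmonics on $S^{D-1}$. Then
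$$G_\ell(\sqrt D\,u\cdot\xi)=N_\ell^{-1/2}\sum_iZ_{\ell i}(u)Z_{\ell i}(\xi).$$
The dimension $N_\ell$ is nondecreasing in $\ell$, and $N_\ell\ge\binom{D+\ell-2}{\ell}\ge((D-1)/\ell)^\ell$ for $\ell\ge1$.

**(F3) Šidák's inequality** (Šidák, 1967). For centered jointly Gaussian $X,X'$ and $a,a'>0$, we have $\mathbb P[\,|X|>a\mid|X'|\le a']\le\mathbb P[\,|X|>a]$.

**(F4) Disagreement.** For unit $v,w$, the signs of $v\cdot x$ and $w\cdot x$ differ with probability $\angle(v,w)/\pi$. This lies between $\|v-w\|/\pi$ and $\|v-w\|/2$.

### Proof of Lemma 1 (No low-degree witness)

The law $\mu_D$ is symmetric, has variance 1, and has even moments at most those of $N(0,1)$. Hence $\mathbb P[|z|\ge T]\le2e^{-T^2/2}$ and $\|z\|_{4k}\le2\sqrt k$.

As $D\to\infty$, the moments of $\mu_D$ converge to the Gaussian ones. Its density, proportional to $(1-z^2/D)^{(D-3)/2}$, converges to the Gaussian density $\varphi$ uniformly on compact sets. So for $D$ large in terms of $k$:

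- the density is at least $\varphi/2$ on $[-10\sqrt k,10\sqrt k]$;
- $\|p\|_2\le10^k\|p\|_1$ for all $p$ of degree at most $2k$, by (F1) and compactness.

By Cauchy–Schwarz, for $T\ge8\sqrt k$,
$$\mathbb E\big[|p|;|z|\ge T\big]\le\sqrt2\,10^ke^{-T^2/4}\|p\|_1\le\tfrac16e^{-1-T^2/16}\|p\|_1.\tag{4}$$
The last step uses $6\sqrt2\,e\,10^k\le e^{12k}$.

Let $J$ be the expectation in the lemma. By symmetry we may assume $t\ge0$. We may also assume $p\ne0$.

**Case 1: $t\ge8\sqrt k$.** Put $\delta=e^{-1-t^2/16}$. If $|z|<t$, then $0<\alpha Y<t/4$, so Assumption 1 gives $[1-\delta,1]\subset I(Y)$. Choose $q=1-\delta\mathbf 1_{\{p>0\}}$ there, and any admissible value elsewhere. Since $\mathbb Ep=0$, we have $\mathbb Ep_+=\|p\|_1/2$. Therefore
$$J\le\mathbb E[(q-1)p]\le-\delta\,\mathbb E[p_+;|z|<t]+2\,\mathbb E[|p|;|z|\ge t]\le-\tfrac\delta2\|p\|_1+3\,\mathbb E[|p|;|z|\ge t].$$
This is at most 0 by (4).

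**Case 2: $t<8\sqrt k$ and $\rho\ge16$.** Here $I(Y)=[-1,1]$ whenever $|z|<8\sqrt k$. Thus $J\le-\|p\|_1+2\,\mathbb E[|p|;|z|\ge8\sqrt k]\le0$, again by (4).

**Case 3: $t<8\sqrt k$ and $\rho<16$.** Let
$$W=\{|Y|<\rho\sqrt k\}\cup\{Yp(z)\le0\}.$$
On $W$ the minimum equals $-|p|$. Off $W$ it equals $|m(\alpha Y)||p|\le\alpha|Y||p|$. Hence
$$J\le\alpha\|Y\|_2\|p\|_2-\mathbb E[|p|;W].\tag{5}$$

Put $V=Y/\sqrt k$ and write $p(z)=P(V)=\sum_{j\le2k}a_jV^j$. Scale $p$ so that $\sum_j|a_j|=1$. Since $\|V\|_{4k}\le10$, we have $\|p\|_2\le100^k$. Also $\|Y\|_2\le9\sqrt k$. On $[-2,2]$, the density of $V$ is at least $\varphi(10\sqrt k)/2\ge e^{-52k}$.

Suppose first that $|a_{2k}|\ge2/3$. On both $[1,2]$ and $[-2,-1]$, the polynomial $P$ has the sign of $a_{2k}$ and satisfies $|P|\ge1/3$. On one of these intervals $VP(V)<0$. Therefore $\mathbb E[|p|;W]\ge e^{-52k}/3$.

Suppose instead that $\sum_{j<2k}|a_j|\ge1/3$. We claim that the absolute coefficients of any polynomial $F$ of degree at most $2k$ sum to at most $36^k\int_{-1}^1|F|$. Indeed, the $j$th Legendre coefficient of $F$ has absolute value at most $(j+\frac12)\int_{-1}^1|F|$. By the three-term recurrence, the absolute coefficients of the $j$th Legendre polynomial sum to at most $3^j$. Finally, $\sum_{j\le2k}(j+\frac12)3^j\le36^k$.

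Apply the claim to $F(v)=P(\rho'v)$, where $\rho'=\rho/16<1$. This gives
$$\int_{-\rho'}^{\rho'}|P|\ge36^{-k}\sum_j|a_j|(\rho')^{j+1}\ge\tfrac13\,36^{-k}(\rho')^{2k}.$$
The event $|V|\le\rho'$ is contained in $W$.

In both situations, then,
$$\mathbb E[|p|;W]\ge\tfrac13e^{-52k}36^{-k}(\rho/16)^{2k}.$$
The first term of (5) is at most $9\sqrt k\,100^ke^{-72k}\rho^{2k}$. Since $27\sqrt k\,(100\cdot36\cdot256)^k\le e^{20k}$, we conclude that $J\le0$. ∎

### Proof of Lemma 2 (Hidden tilt)

Set $\rho=t_0^{1/(2k+1)}/c_0$, so that $\sigma\rho\sqrt k=t_0$. Let $\Omega=\{(s,r):0<r\le2\sqrt D\}$. On $\Omega$, the parameter $\alpha$ in (3) satisfies
$$\alpha\le2\sigma\le\min\{1/8,\ t_0^{2k/(2k+1)}\}=\min\{1/8,(c_0\rho)^{2k}\}.$$
Thus Lemma 1 applies on every slice in $\Omega$.

Let $\mathcal Q$ be the set of measurable functions on $\Omega\times\mathbb R$ with $Q(s,r,z)\in I(z+t)$ almost everywhere, where $I$ and $t$ are those of the slice. This set is nonempty, convex, closed and bounded in $L^2$, hence weakly compact. Consider the bounded linear map
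$$\Lambda Q=\Big(\mathbb E_z\big[Q(s,r,z)(z^j-\mathbb Ez^j)\big]\Big)_{j=1}^{2k}\in L^2(\Omega)^{2k}.$$
The image $\Lambda\mathcal Q$ is convex and weakly compact.

Suppose $0\notin\Lambda\mathcal Q$. By Hahn–Banach, there are $a_j\in L^2(\Omega)$ such that the centered polynomials $p_{s,r}(z)=\sum_ja_j(s,r)(z^j-\mathbb Ez^j)$ satisfy
$$\mathbb E[Q\,p_{s,r}(z);\Omega]>0\quad\text{for all }Q\in\mathcal Q.$$
Take $Q$ to be the lower endpoint of $I$ where $p_{s,r}(z)>0$, and the upper endpoint elsewhere. This function is measurable, and Lemma 1 makes the expectation nonpositive on every slice, a contradiction.

Hence some $Q\in\mathcal Q$ has $\Lambda Q=0$, which is property 2. Outside $\Omega$, and on the null set where the interval constraint fails, set $Q$ equal to the clean mean $m(\sigma rz/\sqrt D+s\sqrt{1-\sigma^2})$.

It remains to check (1) on $\Omega$. A point outside the band has $|w_u\cdot x|\ge|m(w_u\cdot x)|\ge2t_0$. So $|z+t|\ge2t_0/(2\sigma)=\rho\sqrt k$, and the constraint $Q\in I(z+t)$ is exactly (1). ∎

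### Proof of Lemma 3 (One query)

Put $\psi_1(x)=\frac12(\psi(x,1)-\psi(x,-1))$ and $g=(Q-\bar Q)\mathbf 1_{\{r\le2\sqrt D\}}$. We have $\mathbb E_u\psi-\mathbb E_0\psi=\mathbb E[\psi_1(q_u-\bar Q)]$. Since $\mathbb P[r>2\sqrt D]\le e^{-D/2}$, this is within $2e^{-D/2}$ of
$$\Delta(u)=\mathbb E\big[\psi_1(x)\,g(s,r,\sqrt D\,u\cdot\xi)\big].$$

By Lemma 2, $g=\sum_{\ell>2k}g_\ell(s,r)G_\ell(z)$. Also $\sum_\ell\|g_\ell\|_2^2\le1$, since $|Q|\le1$. By (F2), $\Delta=\sum_{\ell>2k}\Delta_\ell$, where
$$\Delta_\ell(u)=N_\ell^{-1/2}\sum_i\mathbb E\big[\psi_1\,g_\ell(s,r)Z_{\ell i}(\xi)\big]\,Z_{\ell i}(u).$$
For fixed $\ell$, the functions $g_\ell Z_{\ell i}$ are orthogonal, each with norm $\|g_\ell\|_2$. Bessel's inequality and $|\psi_1|\le1$ give
$$\|\Delta_\ell\|_2^2\le\|g_\ell\|_2^2/N_\ell.$$

Choose $\nu\in(0,1/4)$ with $(1-4\nu)(k+\frac12)>\kappa$, and let $L=\lceil d^{2\nu}\rceil$. For the low degrees, (F1) and (F2) give, for large $d$,
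$$\Big\|\sum_{2k<\ell<L}\Delta_\ell\Big\|_L\le\sum_{\ell>2k}\Big(\frac{L^2}{D-1}\Big)^{\ell/2}\le2\Big(\frac{L^2}{D-1}\Big)^{k+1/2}\le\frac{d^{-\kappa}}{3e}.$$
By Markov's inequality, this part exceeds $d^{-\kappa}/3$ in absolute value with probability at most $e^{-L}$.

The sum over $\ell\ge L$ has second moment at most $1/N_L$. So it exceeds $d^{-\kappa}/3$ in absolute value with probability at most $9d^{2\kappa}(L/(D-1))^L\le e^{-L}$. Finally, $2e^{-D/2}\le d^{-\kappa}/3$ for large $d$. ∎

### Proof of Lemma 4 (One round progress)

In this proof, write $w=(w\cdot v)v+\sigma u$ with $u\perp v$ a unit vector and $\sigma\ge\varepsilon$. Let $z=u\cdot x$, $S=\{|v\cdot x|\le b\}$ and $R=2b/\sigma$. Given $S$, the projection of $x$ on $v^\perp$ is standard Gaussian.

On $S\cap\{|z|\ge R\}$, the number $w\cdot x$ has the sign of $z$, and $|w\cdot x|\ge\sigma|z|/2\ge b$. By (2), everywhere on $S$,
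$$q(x)z^K\ge\tfrac\sigma{12}\min(|z|,1)|z|^K-2|z|^K\mathbf 1_{\{|z|<R\}}.$$
Increasing functions of $|z|$ are positively correlated, and $\mathbb E\min(|z|,1)\ge1/2$. Also $2\,\mathbb E[|z|^K;|z|<R]\le R^{2k}$. Hence
$$\mathbb E[\tilde yz^K\mid S]\ge\tfrac\sigma{24}\mathbb E|z|^K-R^{2k}.$$

We have $\mathbb E|z|^K=2^k(k-1)!/\sqrt{2\pi}\ge\frac12(k/e)^k$. Since $\sigma\ge100\varepsilon_k$, we also have $\sigma^{2k+1}\ge100^{2k+1}t_0^{2k}k^{-k-1/2}$. Therefore
$$\frac{R^{2k}}{\sigma\,\mathbb E|z|^K}\le\frac{2\sqrt k\,(144e)^k}{100^{2k+1}}\le\frac1{48}.$$
By (F1), $\|z^K\|_2\le3^K\mathbb E|z|^K$. It follows that $\mathbb E[\tilde yz^K\mid S]\ge\gamma\|z^K\|_2$.

As $K$ is odd, $z^K$ lies in the span of $h_1(z),\dots,h_K(z)$. Cauchy–Schwarz then gives
$$\|M(v)^\top u\|^2\ge\sum_{j=1}^K\langle T_j(v),u^{\otimes j}\rangle^2\ge\gamma^2.$$
Bessel's inequality gives $\|M(v)\|_F\le1$, for every unit $v$. So $\|\widehat M\|_F\le3/2$ and $\|\widehat M^\top u\|\ge\gamma/2$.

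Let $\lambda_i$ and $a_i$ be the singular values and left singular vectors of $\widehat M$. Then $\sum_i\lambda_i^2(a_i\cdot u)^2\ge\gamma^2/4$. The terms with $\lambda_i<\gamma/4$ contribute at most $\gamma^2/16$, and $\sum_i\lambda_i^2\le9/4$. Thus some $i$ with $\lambda_i\ge\gamma/4$ has $|a_i\cdot u|\ge\gamma/4$. For this $a_i$ and the appropriate sign,
$$w\cdot v'\ge\frac{w\cdot v+\beta\sigma\gamma/4}{\sqrt{1+\beta^2}}\ge\frac{w\cdot v+\beta^2}{1+\beta^2/2}\ge w\cdot v+\frac{\beta^2}3.\qquad∎$$

### Proof of Lemma 5 (Selection)

We use a standard pairwise tournament. Let $R=\max\{b/\delta,\sqrt{2\log(30/\delta)}\}\ge1$. For each pair $v,v'\in\mathcal L$ with $\|v-v'\|\ge8\delta$, put
$$a=\frac{v-v'}{\|v-v'\|},\qquad f=\frac{v+v'}2,\qquad A=\{a\cdot x\ge R,\ |f\cdot x|\le\delta\}.$$
Since $f\perp a$ and $\|f\|\le1$, we have $\mathbb P[A]\ge p_0:=\Phi(-R)(2\Phi(\delta)-1)$.

Suppose $\|w-v\|\le\delta$. Then $w=\lambda a+f+g$ with $\lambda\ge3\delta$, $g\perp a$ and $\|g\|\le\delta$. The variable $a\cdot x$ is independent of $(f\cdot x,g\cdot x)$, so (F3) gives
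$$\mathbb P\big[|g\cdot x|>\delta R\mid A\big]\le2e^{-R^2/2}\le\delta/15.$$
On the rest of $A$, we have $w\cdot x\ge3\delta R-\delta-\delta R\ge\delta R\ge\max(b,\delta)$. There $q\ge\delta/6$ by (2). Hence
$$\mathbb E[\tilde y\mid A]\ge\frac\delta6-\frac76\cdot\frac\delta{15}\ge\frac\delta{12}.$$
Symmetrically, $\|w-v'\|\le\delta$ implies $\mathbb E[\tilde y\mid A]\le-\delta/12$.

Query $\tilde y\mathbf 1_A$ with tolerance $\delta p_0/24$. Eliminate $v'$ if the answer is positive, and $v$ otherwise. A vector within $\delta$ of $w$ is never eliminated, and it eliminates every vector at distance at least $8\delta$ from itself. So any survivor is within $9\delta$ of $w$. ∎

### Estimating unbounded expectations

**Lemma 6 (Truncation).** *Fix $K$, $\kappa$ and $\theta>0$. Suppose $|f(x,\tilde y)|\le|P(x)|$ for a polynomial $P$ of degree at most $K$ with $\|P\|_2\le1$. For large $d$, one query of tolerance $d^{-\kappa}$ estimates $\mathbb Ef$ within $2d^{\theta-\kappa}$.*

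**Proof.** Query $d^{-\theta}f\mathbf 1_{\{|f|\le d^\theta\}}$ and multiply the answer by $d^\theta$. By (F1), the truncation bias is at most $(p-1)^{pK/2}d^{-\theta(p-1)}$. This is below $d^{\theta-\kappa}$ for a large constant $p$ and all large $d$. ∎

### Proof of Theorem 1 (Optimal error)

**(a)** Use the instances of Lemma 2 with $u$ uniform. The oracle returns $\mathbb E_0\psi$ whenever that is a valid answer, and $\mathbb E_u\psi$ otherwise.

Fix the random bits of the algorithm. Answering every query by $\mathbb E_0\psi$ determines at most $\exp(d^\nu)$ queries and an output $h$, none of which depends on $u$. By Lemma 3, the actual run coincides with this one except with probability at most $2\exp(d^\nu-d^{2\nu})=o(1)$.

Let $U$ be the set of $u$ for which $h$ has error below $\sigma/(2\pi)$. If $u,u'\in U$, the triangle inequality and (F4) give $\sigma\|u-u'\|=\|w_u-w_{u'}\|<\sigma$. Hence $u\cdot u'>1/2$. So $U$ lies in a spherical cap of measure at most $2e^{-D/8}$.

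The error is therefore at least $c_0\varepsilon_k/(2\pi)$ with probability $1-o(1)$ over $u$ and the random bits. Averaging gives a fixed $u$ as required.

**(b)** Take $C=900$. The claim is trivial if $\varepsilon=100\varepsilon_k>1/2$, so assume otherwise.

The matrix $M(v)$ has at most $Kd^K$ entries. Each has the form $\mathbb E[\tilde yP(x);|v\cdot x|\le b]/(2\Phi(b)-1)$, with $P$ of degree at most $K$ and $\|P\|_2\le1$. Since $\kappa>K/2$, we may apply Lemma 6 with $0<\theta<\kappa-K/2$. The Frobenius error is then $O_{k,t_0}(d^{K/2+\theta-\kappa})$, which is at most $\gamma/2$ for large $d$.

Since $\|\widehat M\|_F\le3/2$, at most $36/\gamma^2$ singular values reach $\gamma/4$. So $|\mathcal L|\le2(1+72/\gamma^2)^N=O_{k,t_0}(1)$. This proves the bounds on queries and time. For large $d$, the tolerance $d^{-\kappa}$ also suffices for Lemma 5.

One of $\pm e_1$ has nonnegative inner product with $w$. Starting from it, apply Lemma 4 for as long as its hypothesis holds. As $N\beta^2/3>1$, this stops within $N$ rounds, at some $v\in\mathcal L$ with $w\cdot v\ge0$ and $\|w-(w\cdot v)v\|<\varepsilon$. For this vector,
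$$\|v-w\|^2=2(1-w\cdot v)\le2\big(1-(w\cdot v)^2\big)<2\varepsilon^2.$$
Lemma 5 with $\delta=2\varepsilon$ returns a vector within $18\varepsilon$ of $w$. By (F4), its error is at most $9\varepsilon=900\varepsilon_k$. ∎

### Proof of Theorem 2 (Source of the hardness)

**(a)** Here $b=6t_0\le10^{-4}$, and $q(x)=m(w\cdot x)$ whenever $|w\cdot x|\ge b$. Given a unit vector $v$, we keep the labels on which $v$ is confident and replace the others by the model's mean:
$$\hat y=\begin{cases}\tilde y,&|v\cdot x|>\sqrt b,\\ m(v\cdot x),&|v\cdot x|\le\sqrt b,\end{cases}\qquad F(v)=\mathbb E[\hat y\,x].$$

We have $\mathbb E[m(w\cdot x)x]=\lambda w$, where, for standard normal $z$,
$$\lambda=\mathbb E[z\,m(z)]\ge\tfrac13\mathbb E[|z|\min(|z|,1)]=\tfrac13\mathbb P[|z|<1]\ge\tfrac15.$$
For every unit vector $a$,
$$\begin{aligned}a\cdot(F(v)-\lambda w)={}&\mathbb E\big[(m(v\cdot x)-m(w\cdot x))(a\cdot x);\ |v\cdot x|\le\sqrt b\big]\\&+\mathbb E\big[(q(x)-m(w\cdot x))(a\cdot x);\ |v\cdot x|>\sqrt b,\ |w\cdot x|<b\big].\end{aligned}$$

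A centered slab of half-width $l\le1$ has probability at most $l$, and the conditional second-moment matrix of $x$ on it is at most $I$. So by Cauchy–Schwarz, the expectation of $|(v-w)\cdot x|\,|a\cdot x|$ restricted to such a slab is at most $l\|v-w\|$.

Since $m$ is 1-Lipschitz, the first term is at most $\sqrt b\,\|v-w\|$. On the second event, $|(v-w)\cdot x|\ge\sqrt b/2$, so $|q-m|\le2\le4|(v-w)\cdot x|/\sqrt b$. The second term is therefore at most $4\sqrt b\,\|v-w\|$. Thus
$$\|F(v)-\lambda w\|\le5\sqrt b\,\|v-w\|\le\|v-w\|/20.$$

By Lemma 6 with $K=1$, we can use $d$ queries to find $\widehat F$ within $\varepsilon/20$ of $F(v)$. Then $\widehat F\ne0$, and $v'=\widehat F/\|\widehat F\|$ satisfies
$$\|v'-w\|\le\frac{2\|\widehat F-\lambda w\|}{\lambda}\le\frac{\|v-w\|+\varepsilon}2.$$
From any starting vector, $\lceil\log_2(2/\varepsilon)\rceil$ rounds give $\|v-w\|\le2\varepsilon$. By (F4), the error is at most $\varepsilon$.

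**(b)** Apply Lemma 5 with $\delta=\varepsilon/5$ to a $\delta$-net of the sphere of size at most $(15/\varepsilon)^d$. The queries are nonadaptive, and their tolerance does not depend on $d$. By Hoeffding's inequality and a union bound, $O_{t_0,\varepsilon}(d)$ samples answer all of them with probability $9/10$. By (F4), the error is at most $9\delta/2<\varepsilon$. ∎
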